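# A CONCAVE NONPARAMETRIC FRONTIER ESTIMATOR WITH BOUNDED INFLUENCE AND OPTIMAL RATE

Claude

*Autonomous unpublished manuscript*

*Abstract:* One observation can ruin the data envelopment estimator of a concave production frontier, and the usual robust substitutes estimate a partial frontier instead. We show that the full frontier can be estimated with bounded influence and no loss in rate, for one output and any number $p$ of inputs. We assume that the inputs lie in a cube, that the frontier is bounded, concave and nondecreasing, and that a positive lower bound is known for the mass of firms per unit volume near it. We construct a Fisher consistent functional with concave nondecreasing values, which is qualitatively robust at every distribution and Lipschitz from total variation to $L^1$. With $\kappa$ arbitrary outliers among $n$ observations, its $L^1$ risk has the minimax order $n^{-2/(p+2)}+\kappa/n$. The main step is a geometric theorem: on any bounded convex domain of $\mathbb R^p$, the convex functions form a Lipschitz retract of $L^1$, with a constant depending only on $p$. The construction proves existence and is not a practical algorithm.

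*Key words and phrases:* Concave boundary, data envelopment analysis, gross-error sensitivity, Lipschitz retraction, minimax rate, qualitative robustness.

## 1. Introduction

Let $(X,Y)\in\mathbb R^p\times\mathbb R$ record the inputs and the output of a firm, and let $F$ be its distribution. The production frontier $\varphi(x)$ is the largest output attainable with inputs $x$. Free disposal and convexity of the technology make $\varphi$ nondecreasing and concave. An estimate needs the same shape if its slopes are to be read as shadow prices.

The classical estimator is that of data envelopment analysis (DEA), the smallest function of this shape lying above the sample (Farrell (1957)). The minimax rate for the problem is $n^{-2/(p+2)}$ (Korostelev, Simar and Tsybakov (1995)). DEA has no resistance to outliers. For this reason Cazals, Florens and Simar (2002) and Aragon, Daouia and Thomas-Agnan (2005) proposed the partial frontiers of order $m$ and order $\alpha$, which approach $\varphi$ as $m\to\infty$ and $\alpha\to1$.

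Daouia and Ruiz-Gazen (2006) asked whether robustness survives this passage to the full frontier. They used two criteria. Qualitative robustness (Hampel (1971)) is equicontinuity in $n$, for the Prohorov distance, of the law of the estimator as a function of $F$. B-robustness is finiteness of the gross-error sensitivity (Hampel (1974)). They found that the order-$m$ sensitivity diverges, while the order-$\alpha$ sensitivity stays bounded if the density of $Y$ given $X\le x$ is continuous and positive up to $\varphi(x)$. That condition fails whenever the joint density is bounded and $\varphi$ is strictly increasing.

Later work treats extreme orders (Daouia, Florens and Simar (2010)), breakdown (Daouia and Gijbels (2011)) and a more resistant order-$m$ frontier (Daouia, Florens and Simar (2021)). Concave versions include convex quantile regression (Wang, Wang, Dang and Ge (2014)) and the convexified order-$\alpha$ frontier (Dai, Kuosmanen and Zhou (2022)). To our knowledge, none of these is known to be both consistent for $\varphi$ and of bounded sensitivity.

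In this paper we obtain both properties, together with concavity and the optimal rate. We measure influence on the whole frontier, in the $L^1$ norm $\|\cdot\|$, and ask for

$$\|T(F)-T(G)\|\le\Gamma\,d_{TV}(F,G)\qquad\text{for all }F,G.\tag{1.1}$$

Then the integrated gross-error sensitivity

$$\sup_z\ \limsup_{\varepsilon\downarrow0}\ \varepsilon^{-1}\|T((1-\varepsilon)F+\varepsilon\delta_z)-T(F)\|$$

is at most $\Gamma$ at every $F$. In any data set, however contaminated, changing one firm moves the estimate by at most $\Gamma/n$. This is much stronger than a risk bound under contamination, of the kind given by Chen, Gao and Ren (2016). Chakraborty, Luo and Barber (2026) and Iverson, Kamath, Mouzakis and Smith (2026) study the cost of such stability requirements in other models.

The difficulty is concavity. The least concave majorant is not continuous in $L^1$, and least squares is known to be a contraction only in $L^2$. Lipschitz retractions onto families of convex sets are available for the Hausdorff distance (Lindenstrauss (1964), Kovalev (2026)), but that distance does not distinguish a thin spike from a broad shift. We know of no earlier $L^1$ result of this kind in several variables.

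Our proof borrows the regions of Macbeath (1952), as used by Bárány and Larman (1988), the extension formula of McShane (1934), and the comparative statics of Topkis (1978). Stabilizing an algorithm by randomization is familiar from Kumabe and Yoshida (2023). Limiting the weight of a point according to its own influence goes back to Krasker and Welsch (1982). Our multiscale form of this idea is related to Calderón–Zygmund stopping times (see Kislyakov and Kruglyak (2013)).

Section 2 states the results and derives the statistical ones from the retraction theorem, which is proved in Section 3. Section 4 gives two examples. The letter $C$ denotes constants depending only on $p$.

## 2. Continuity, Qualitative Robustness and Rates

Let $\Omega=(0,1)^p$, and let $\mathcal S$ be the set of concave nondecreasing functions from $\Omega$ to $[0,1]$. For $0<c\le1$, the model $\mathcal M_c$ consists of the distributions satisfying the following conditions.

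H1. $X\in\Omega$ and $0\le Y\le\varphi(X)$ almost surely, for some $\varphi\in\mathcal S$.

H2. $F\{Y>g(X)\}\ge c\int_\Omega(\varphi-g)_+$ for every Borel function $g\ge0$.

These conditions determine $\varphi$ from $F$. Condition H2 holds, in particular, if $F$ has a density at least $c$ under the frontier. No smoothness or strict concavity is required.

**Theorem 2.0.1.** *For each $p\ge1$ and $c\in(0,1]$ there is a functional $T$, defined on all distributions on $\mathbb R^{p+1}$ and with values in $\mathcal S$, such that:*

1. *(1.1) holds with $\Gamma=C/c$.*
2. *$T$ is weakly continuous, and $\{T(\widehat F_n)\}$ is qualitatively robust at every distribution.*
3. *$T(F)=\varphi$ for every $F\in\mathcal M_c$.*
4. *Suppose that $n$ independent observations are drawn from $F\in\mathcal M_c$, and that an adversary who sees them replaces at most $\kappa$. The resulting empirical distribution $\widetilde F_n$ satisfies*
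$$E\|T(\widetilde F_n)-\varphi\|\le C\Big\{(cn)^{-2/(p+2)}+\frac{\kappa}{cn}\Big\}.$$

The norm, the order of $\Gamma$ and the rate cannot be improved.

**Theorem 2.0.2.** *If $T(F)=\varphi$ on $\mathcal M_c$ and (1.1) holds, then $\Gamma\ge1/c$. No such $T$ satisfies (1.1) in an $L^q$ norm with $q>1$. In the setting of part 4 above, every estimator has maximal risk at least $C^{-1}\min\{1,(cn)^{-2/(p+2)}+\kappa/(cn)\}$.*

In particular, no functional satisfying (1.1) is Fisher consistent for all $c$ at once. Theorem 2.0.1 rests on the next result.

**Theorem 2.0.3.** *Let $\Omega\subset\mathbb R^p$ be any bounded open convex set, and let $\mathcal C$ be the set of convex functions from $\Omega$ to $[0,1]$. There is a map $R:L^1(\Omega)\to\mathcal C$ such that*

$$Ru=u\quad(u\in\mathcal C),\qquad\|Rf-Rf'\|\le C\|f-f'\|\quad(f,f'\in L^1).$$

*The same holds with $\mathcal C$ replaced by the cone of all integrable convex functions.*

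Thus any estimator of a convex function can be made convex while losing only a constant factor in both its $L^1$ error and its $L^1$ sensitivity.

### 2.1. Proof of Theorem 2.0.1

*Step 1: a fit at one resolution.* For $k\ge0$, put $h=2^{-k}$ and $\varpi(t)=\sqrt{t(1-t)}$. Let $\Omega^h$ be the set of points whose coordinates are at least $4p^2h^2$ away from $0$ and $1$, so that $|\Omega\setminus\Omega^h|\le Ch^2$. For $x\in\Omega^h$, let $B_x$ be the box with center $x$ and half-sides $h\varpi(x_i)$. If $|t-x_i|\le ph\varpi(x_i)$, then $|t-x_i|\le\min(x_i,1-x_i)/2$, and hence $1/2\le\varpi(t)/\varpi(x_i)\le3/2$. It follows that

$$\int_{\Omega^h}\frac{1(y\in B_x)}{|B_x|}dx\le3^p,\qquad\int_{\Omega^h}\frac{dx}{|B_x|}\le Ch^{-p}.\tag{2.1}$$

For any distribution $G$, put $S_k(G)=0$ outside $\Omega^h$ and, on $\Omega^h$,

$$S_k(G)(x)=1\wedge\inf_\ell\Big[\ell(x)+\frac{2^{p+1}}{c|B_x|}\,G\{X\in B_x,\ Y>\ell(X)\}\Big],$$

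where $\ell$ ranges over the affine functions that are nonnegative on $B_x$. By (2.1), $S_k$ satisfies (1.1) with $\Gamma=C/c$.

The map $S_k$ is also weakly continuous. Let $G_n\to G$. For almost every $x$, $G$ gives no mass to $\partial B_x\times\mathbb R$, so the restrictions to $B_x\times\mathbb R$ converge in Prohorov distance. Only functions with $\ell(x)\le1$ matter, and their slopes are bounded. Raising $\ell$ by a multiple of the Prohorov distance shows that $S_k(G_n)(x)\to S_k(G)(x)$. Dominated convergence gives convergence in $L^1$.

Now let $F\in\mathcal M_c$, and let $G$ be $F$ or the uncontaminated $\widehat F_n$. Put

$$\epsilon_x=\sup_{x+z\in B_x}\{2\varphi(x)-\varphi(x+z)-\varphi(x-z)\}.$$

By convexity in $z$, $\epsilon_x$ is at most the average over $i$ of the same second difference at $z=ph\varpi(x_i)e_i$. On a coordinate line let $M=-\varphi''$, a measure with $\int t\,M(dt)\le\int\varphi'\le1$. A second difference with step $r$ at $t$ is at most $rM[t-r,t+r]$. Fubini's theorem bounds its integral along the line by $Ch^2\int\varpi^2dM$. Therefore $\int_{\Omega^h}\epsilon_xdx\le Ch^2$.

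Let $\ell_0$ be a tangent to $\varphi$ at $x$. Taking $\ell=\ell_0$ gives $S_k(G)(x)\le\varphi(x)$. Next take any admissible $\ell$, and write $\ell(x)=\varphi(x)-t$. On one of the $2^p$ sub-boxes $O$ of $B_x$ with vertex $x$, we have $0\le\ell\le\ell_0-t$. Since $\ell_0-\varphi\le\epsilon_x$ on $B_x$, H2 gives

$$F(E_{O,t})\ge c|O|(t-\epsilon_x),\qquad E_{O,t}=\{X\in O,\ Y>\ell_0(X)-t\}.$$

With $\nu_x=\sum_O\sup_t\{F(E_{O,t})-2G(E_{O,t})\}_+$, we obtain

$$S_k(G)(x)\ge\varphi(x)-\epsilon_x-2^p\nu_x/(c|B_x|).$$

For $G=F$, $\nu_x=0$. For $G=\widehat F_n$, the events are nested in $t$, so each supremum is dominated by $\sup_t\{t-2\mathbb U_n(t)\}$, where $\mathbb U_n$ is the uniform empirical distribution function. If this exceeds $z/n$, then $n\mathbb U_n((z+2i)/n)\le i$ for some integer $i\ge0$. By Chernoff's bound, that has probability at most $\sum_ie^{-(z+2i)/8}$. Hence $E\nu_x\le C/n$, and by (2.1),

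$$\|S_k(G)-\varphi\|\le C_04^{-k}+Z_k,\tag{2.2}$$

where $Z_k=0$ for $G=F$, and $EZ_k\le C2^{kp}/(cn)$ for $G=\widehat F_n$.

*Step 2: combining resolutions.* Put $\vartheta=(p+1)/(p+2)$ and $\delta_k=5C_04^{-k}$. Define $U_0=S_0$ and

$$U_k=U_{k-1}+\lambda_k(S_k-U_{k-1}),\qquad\lambda_k=\min\{1,\delta_k/\|S_k-U_{k-1}\|\}^{\vartheta}.$$

Move $(U_{k-1},S_k)$ along a segment with velocity $(\dot U,\dot S)$. Since $|\dot\lambda_k|\,\|S_k-U_{k-1}\|\le\vartheta\lambda_k\|\dot S-\dot U\|$, the speed of $U_k$ is at most

$$\{1-(1-\vartheta)\lambda_k\}\|\dot U\|+(1+\vartheta)\lambda_k\|\dot S\|\le\max\{\|\dot U\|,(2p+3)\|\dot S\|\}.$$

So two input sequences satisfy

$$\|U_k-U_k'\|\le(2p+3)\max_{i\le k}\|S_i-S_i'\|.\tag{2.3}$$

Moreover,

$$\|U_k-U_{k-1}\|\le\delta_k^\vartheta\|S_k-U_{k-1}\|^{1-\vartheta}\le\delta_k^\vartheta.$$

Thus $U_k$ converges, uniformly in $G$, to a weakly continuous functional $U$ satisfying (1.1) with $\Gamma=C/c$.

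By (2.2), there are $S_i'$ with $\|S_i'-\varphi\|\le C_04^{-i}$ and $\|S_i-S_i'\|\le Z_i$. For these inputs every $\lambda_i$ equals one, so (2.3) gives

$$\|U_k-\varphi\|\le C_04^{-k}+C\sum_{i\le k}Z_i.$$

In particular, $U(F)=\varphi$.

For $G=\widehat F_n$ we may assume $cn\ge1$. Let $k^*$ be the least $k$ with $2^{k(p+2)}\ge cn$. Then $E\|U_{k^*}-\varphi\|\le C(cn)^{-2/(p+2)}$. For $k>k^*$ we have $E\|S_k-U_{k-1}\|\le C2^{kp}/(cn)$, and Jensen's inequality gives

$$E\|U_k-U_{k-1}\|\le C2^{-k}(cn)^{-1/(p+2)}.$$

Summing, $E\|U(\widehat F_n)-\varphi\|\le C(cn)^{-2/(p+2)}$.

*Step 3: restoring the shape.* Form the concave function $1-R(1-U(G))$, and rearrange it increasingly in each coordinate in turn. Call the result $T(G)$.

Each rearrangement is an order-preserving $L^1$ contraction that fixes $\mathcal S$. It therefore preserves monotonicity in the other coordinates. It also preserves concavity. Indeed, it replaces each chord of the hypograph by a chord of the same length ending at $x_i=1$, and the chord length of a convex set is concave on the projection of that set.

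Hence $T$ has values in $\mathcal S$, is weakly continuous, and satisfies parts 1 and 3. Part 4 follows because $d_{TV}(\widetilde F_n,\widehat F_n)\le\kappa/n$. Finally, a weakly continuous functional with values in a complete separable metric space defines a sequence of estimators that is qualitatively robust at every distribution (Hampel (1971), Cuevas (1988)). ∎

### 2.2. Proof of Theorem 2.0.2

For $\varphi\in\mathcal S$, let $F_\varphi$ have density $c$ on $\{0<y\le\varphi(x)\}$, with its remaining mass uniform on $\Omega\times\{0\}$. Then $F_\varphi\in\mathcal M_c$, and $d_{TV}(F_\varphi,F_{\varphi'})=c\|\varphi-\varphi'\|$ when $\varphi\le\varphi'$. This proves $\Gamma\ge1/c$.

Take $\varphi_0(x)=1/4+(2p)^{-1}\sum_i(x_i-x_i^2/4)$, and divide $\Omega$ into cubes of side $h$. Fix a sufficiently small smooth bump $\phi\ge0$ supported in the unit cube. Adding $h^2\phi((x-x^*)/h)$ on any collection of the cubes, where $x^*$ is the lower corner, leaves $\varphi_0$ in $\mathcal S$.

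One bump has $L^q$ norm of order $h^{2+p/q}$ and changes the distribution by order $ch^{p+2}$. This excludes $q>1$. With $1/h=\lceil(cn)^{1/(p+2)}\rceil$, Assouad's lemma gives a risk of at least $h^2/C$.

Finally, compare the constant frontiers $0$ and $t=\min\{1,\kappa/(2cn)\}$. Under $F_t$, with probability at least $1/2$, at most $\kappa$ outputs are positive. Setting all positive outputs to zero produces a sample from $F_0$. So one of the two risks is at least $t/4$. ∎

## 3. Quantitative Robustness: A Convex Fit with Bounded Influence

We now prove Theorem 2.0.3. By scaling and truncation, assume that $|\Omega|=1$ and that $f$ takes values in $[0,1]$. Put $s_i=2^{-i}$. For each $J$ we construct a map $R_J$ into $\mathcal C$ such that

$$\|R_Jf-R_Jf'\|\le C\|f-f'\|,\qquad\|R_Ju-u\|\le Cs_J\quad(u\in\mathcal C).\tag{3.1}$$

The plan is as follows. At each point and each accuracy $s_j$, a random search proposes a supporting plane. Each plane receives a budget that limits the volume it can add. This gives a Lipschitz constant of order $J$. The factor $J$ is then removed by refusing to read $f$ at points whose accumulated influence is large.

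### 3.1. A random search for supporting planes

Let $\mathcal D=\{m^{4p}:m\ge1\}$. For $d\ge0$, let $m(d)$ be the least $m\ge1$ with $m^{4p}\ge d$, and put

$$c_0=\frac1{8p+8},\qquad\tau_d=\frac1{8m(d)^2},\qquad\eta_d=\frac{c_0\tau_d}{48},\qquad n_d=1+(7/\eta_d)^p.$$

Then $n_d$ is nondecreasing and $n_d=O(1+\sqrt d)$. Sequences written $2^{o(d)}$ depend only on $p$.

Choose a compact $\Omega_J\subset\Omega$ with $|\Omega\setminus\Omega_J|\le s_J$. The affine functions that are at most $1$ on $\Omega$ and at least $-3$ somewhere on $\Omega_J$ form a bounded set. So there is a finite family $\mathcal L$ of affine functions, all at most $1$ on $\Omega$, such that each function $\ell$ in that set has an $\ell'\in\mathcal L$ with $\ell-s_J\le\ell'\le\ell$ on $\Omega$.

Fix $x\in\Omega_J$ and a depth $j\le J$. In describing one search we put the origin at $x$. Write

$$\Omega_x=\Omega\cap(-\Omega),\qquad Dv(z)=v(z)+v(-z)-2v(0)\quad(z\in\Omega_x).$$

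The search has rounds $i=0,\dots,j$, and we always write $d=j-i$. Round $i$ uses a symmetric convex window $W_i$ with gauge $\rho_i$, starting from $W_0=\overline{\Omega_x}/2$. All choices below are made by fixed Borel rules.

1. *Queries.* Take an $\eta_d/3$-net $\{g_l\}$ of $W_i$ for the norm $\rho_i$, with at most $(7/\eta_d)^p$ points, and draw $V$ uniformly on $W_i$. Query the origin and the points $(1-\eta_d/3)g_l+\eta_dV/3$. These form an $\eta_d$-net of $W_i$. Apart from the origin, their total density is at most $(21/\eta_d^2)^p/|W_i|$.

2. *Refusals.* Each query is refused independently, with a probability that depends on its location and is specified in Section 3.2. If any is refused, the search *fails* without receiving answers in this round.

3. *Answers.* Otherwise, independently, a query at $y$ receives the answer $l\eta_ds_i$, $l\in\mathbb Z$, with probability $\chi(f(y)/(\eta_ds_i)-l)$. Here $\chi(t)=\cos^2(\pi t/2)1(|t|\le1)$. The error is at most $\eta_ds_i$.

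4. *Consistency.* Let $\mathcal K_i$ be the set of $v\in\mathcal C$ that agree with all answers so far within their error bounds. If it is empty, the search fails. Otherwise $u_i=\sup\mathcal K_i$ belongs to $\mathcal K_i$.

5. *Next window*, if $i<j$. For every $h\in(1-\tau_d)W_i$ with $Du_i(h)=s_i$, and all subgradients $q^\pm$ of $u_i$ at $\pm h$, form
$$\sigma=(q^+-q^-)\cdot h,\qquad\xi=(q^+-q^-)/\sigma.$$
Let $W_i^+$ be the intersection of $W_i$ with all the slabs $\{|\xi\cdot z|\le1\}$. Put $W_{i+1}=(1-2\tau_d)W_i^+$ if $d\in\mathcal D$, and $W_{i+1}=W_i^+$ otherwise.

A search that does not fail returns an $\ell\in\mathcal L$ with

$$\ell\le v\ \text{ for all }v\in\mathcal K_j,\qquad\ell(0)\ge u_j(0)-4s_j.\tag{3.2}$$

The next lemma shows that such an $\ell$ exists.

**Lemma 3.1.** *If $\mathcal K_i\ne\emptyset$, there is a vector $q_0$ such that*

$$v(z)\ge u_i(0)-3s_i+q_0\cdot z+c_0s_i\rho_i(z)\qquad(v\in\mathcal K_i,\ z\in\Omega).\tag{3.3}$$

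*If also $i<j$, then*

$$Dv\le2s_i\ \text{ on }(1-\tau_d)W_i^+\qquad(v\in\mathcal K_i).\tag{3.4}$$

*Proof.* Write $\tau=\tau_d$ and $\eta=\eta_d$. For $v\in\mathcal K_i$ we have $v\le u_i$ everywhere, and $v\ge u_i-2\eta s_i$ at the queries of round $i$.

Suppose that $z\in(1-\tau)W_i$ and $Du_i(z)>s_i$. Then $Du_i(tz)=s_i$ for some $t<1$, and the corresponding $\xi$ has $\xi\cdot z=1/t>1$. So $z\notin W_i^+$. Since $Dv\le Du_i+4\eta s_i$, this proves (3.4). Applying (3.4) to the previous round gives $Du_i\le4s_i$ on $W_i/2$; for $i=0$ this bound is trivial.

We next show that tangents to $u_i$ are approximate minorants of all of $\mathcal K_i$. Let $L$ be a tangent at $h\in(1-\tau)W_i$, and suppose that $u_i-L\le A$ on $W_i/2$, where $A\ge s_i$. Given $z\in\Omega$, put $t=\tau/(1+\rho_i(z))$. The point $(1-t-2\eta)h+tz$ lies in $W_i$, so some query has the form

$$(1-t-2\eta)h+tz+2\eta z',\qquad z'\in W_i/2.$$

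The convex function $v-L$ is at least $-2\eta A$ at this query, at most $0$ at $h$, and at most $A$ at $z'$. Hence

$$v(z)\ge L(z)-4(\eta/\tau)A\{1+\rho_i(z)\}.\tag{3.5}$$

For a tangent $L^0$ at the origin we may take $A=4s_i$. The tangents $L^\pm$ used in step 5 satisfy $L^\pm(0)\le u_i(0)$ and

$$L^+(0)+L^-(0)=2u_i(0)+s_i-\sigma.$$

Thus $\sigma\ge s_i$ and $u_i(0)-L^\pm(0)\le\sigma$. On $W_i/2$ we get

$$u_i-L^\pm\le Du_i+2\{u_i(0)-L^\pm(0)\}\le6\sigma,$$

so we may take $A=6\sigma$. Note that $24\eta/\tau=c_0/2$.

Now fix $i$, and take any $\xi$ formed in a round $k<i$, with its $\sigma$ and $L^\pm$. Let $L^0$ be a tangent to $u_i$ at the origin. Put $t=s_i/\sigma\le1$ and

$$\widehat L^\pm=(1-t)L^0+tL^\pm.$$

We have $\mathcal K_i\subset\mathcal K_k$, $u_i\le u_k$ and $\rho_k\le\rho_i$. So $\widehat L^\pm(0)\ge u_i(0)-s_i$, and (3.5) shows that both slopes $q=\nabla\widehat L^\pm$ satisfy

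$$v(z)\ge u_i(0)-3s_i+q\cdot z-c_0s_i\rho_i(z)\qquad(v\in\mathcal K_i,\ z\in\Omega).\tag{3.6}$$

The two slopes differ by $s_i\xi$.

The same conclusion holds for every $\xi$ with $\xi\cdot z\le1$ on $\Omega$. For such a $\xi$, use the exact minorants $L^+(z)=\xi\cdot z-1$ and $L^-=0$, with $t=s_i$; then $\widehat L^\pm(0)\ge u_i(0)-2s_i$. The slabs of these $\xi$ intersect in $\overline{\Omega_x}$.

Since $\prod_{d\in\mathcal D}(1-2\tau_d)=2/\pi>1/2$, we have $\rho_i(z)\le4\sup|\xi\cdot z|$, the supremum being over both kinds of $\xi$. Let $P$ be the closed convex hull of all the slopes just constructed. It is compact, its elements satisfy (3.6), and its width in direction $z$ is at least $s_i\rho_i(z)/4$. The centroid $q_0$ of a convex body lies at least $1/(p+1)$ of the width from each supporting hyperplane. Therefore

$$\max_{q\in P}(q-q_0)\cdot z\ge2c_0s_i\rho_i(z).$$

Maximizing (3.6) over $P$ gives (3.3). ∎

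### 3.2. Stability of the search

The *transcript* of a search records $x$, the queries, the refusals and the answers. Let $\mu_j$ be its law at depth $j$ when $x$ is integrated against Lebesgue measure on $\Omega_J$. Define the *load* $N_{ji}$ by letting $N_{ji}(y)dy$ be the expected number, under $\mu_j$, of round-$i$ queries in $dy$. The queries have absolutely continuous laws, so null sets do not matter.

**Lemma 3.2.** *There is a sequence $H_d=2^{o(d)}$ such that $N_{ji}\le H_d$ whenever $f\in\mathcal C$, whatever the refusal probabilities.*

*Proof.* Write $f=u$. For $s>0$, let $M_x$ be the symmetric convex set of $z$ such that $x\pm z\in\Omega$ and $u(x+z)+u(x-z)-2u(x)\le s$. We first show that, for $0<\tau<1$,

$$\int_\Omega\frac{1\{y\in x+(1-\tau)M_x\}}{|M_x|}dx\le(6/\tau)^p.\tag{3.7}$$

Let $y\in x+(1-\tau)M_x$. Subtract a tangent at $x$, so that $u\ge0=u(x)$ and $u\le s$ on $x+M_x$. Since $y+\tau M_x\subset x+M_x$, we get $(\tau/2)M_x\subset M_y$. Hence $x\in y+(2/\tau)M_y$.

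For $z\in M_y$, write $x\pm z/2=(y\pm z)/2+(2x-y)/2$. Then

$$u(x+z/2)+u(x-z/2)\le s/2+u(y)+u(2x-y)\le3s/2.$$

So $M_y/3\subset M_x$, and (3.7) follows.

Now let $d'$ be the least element of $\mathcal D$ greater than $d$, and take $s=2^{d'-d+1}s_i$. The function $u$ belongs to every $\mathcal K_k$. If $d'\le j$, then (3.4) in round $j-d'$, together with the shrinking in that round, gives

$$W_i\subset(1-\tau_{d'})M_x.$$

If $d'>j$, the same inclusion holds because $s\ge2$, so that $M_x=\Omega_x$.

Next apply (3.3) with any answers that $u$ can produce in round $i$. It gives $Du\ge2c_0s_i\rho_i-6s_i$, and so $M_x\subset(2s/(c_0s_i))W_i$. By (3.7),

$$N_{ji}\le1+\Big\{\frac{126\cdot2^{d'-d+2}}{c_0\eta_d^2\tau_{d'}}\Big\}^p=:H_d.$$

Since $d'-d=O(1+d^{1-1/(4p)})$, this is $2^{o(d)}$. ∎

For nonconvex $f$ the load may be much larger, and we cap it by refusals. Put

$$t_d(N)=\min\Big\{1,\frac{\log_+(N/H_d)}{16n_d}\Big\},\qquad\zeta_d=1-t_d^2.$$

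Then

$$N\zeta_d(N)\le H_d':=H_de^{16n_d}=2^{o(d)},\qquad(N\wedge N')|\zeta_d(N)-\zeta_d(N')|\le\frac{|N-N'|}{8n_d}.\tag{3.8}$$

Given functions $\omega_0,\dots,\omega_J:\Omega\to[0,1]$, a round-$i$ query at $y$ is accepted with probability

$$\omega_i(y)\,\zeta_d(N_{ji}(y)).$$

This defines $\mu_j$ recursively, because $N_{ji}$ depends only on earlier rounds. Answered round-$i$ queries have density at most $H_d'$. If $f\in\mathcal C$ and every $\omega_i\equiv1$, then almost no search fails, by Lemma 3.2.

We write $\|\cdot\|_v$ for the total variation norm of a signed measure.

**Lemma 3.3.** *The laws corresponding to $(f,\omega)$ and $(f',\omega')$ satisfy*

$$\sum_{j=0}^Js_j\|\mu_j-\mu_j'\|_v\le C\sum_{i=0}^Js_i\|\omega_i-\omega_i'\|+C(J+1)\|f-f'\|.$$

*Proof.* Fix $j$. Let $\Delta_i$ be the distance between the two laws of the transcript before round $i$. Then $\Delta_0=0$ and $\|N_{ji}-N_{ji}'\|\le n_d\Delta_i$.

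On the common part of these laws, use the same queries, whose density is at most $N_{ji}\wedge N_{ji}'$. Couple the refusals and answers optimally. An answer at $y$ differs with probability at most $\pi|f(y)-f'(y)|/(2\eta_ds_i)$. By (3.8),

$$\Delta_{i+1}\le\tfrac54\Delta_i+2H_d'\|\omega_i-\omega_i'\|+\frac{\pi H_d'}{\eta_ds_i}\|f-f'\|.$$

Iterate, multiply by $s_j=2^{-d}s_i$, and use $\sum_d(5/8)^d2^{o(d)}<\infty$. ∎

### 3.3. From planes to a convex function

For $A\subset\mathcal L$, put $w_A=\max(0,\max_{\ell\in A}\ell)\in\mathcal C$ and $\Lambda(A)=\int w_A$. The set function $\Lambda$ is increasing and submodular. Given budgets $\beta\in[0,\infty)^{\mathcal L}$ and $\theta\in[1,2]$, let

$$V_\beta(\theta)=\min_A\{\theta\Lambda(A)+\beta(\mathcal L\setminus A)\}.$$

By submodularity, there is a largest minimizer $A_\theta(\beta)$, which increases with $\beta$ and decreases with $\theta$ (Topkis (1978)). It contains every $\ell\in\mathcal L$ with $\ell\le w_{A_\theta(\beta)}$.

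With the probability density $\psi(\theta)=2(2-\theta)$ on $[1,2]$, define

$$w_\beta=\int_1^2\psi(\theta)\,w_{A_\theta(\beta)}\,d\theta\in\mathcal C,\qquad r_\beta(\ell)=|\{\theta\in[1,2]:\ell\notin A_\theta(\beta)\}|.$$

The set in braces is an interval ending at $2$, so its $\psi$-measure is $r_\beta(\ell)^2$. The next lemma says that only planes that are sometimes rejected have influence.

**Lemma 3.4.** *Put $\mathcal E=\sum_\ell|\beta(\ell)-\beta'(\ell)|\,r_{\beta\wedge\beta'}(\ell)$. Then*

$$\|w_\beta-w_{\beta'}\|\le2\mathcal E,\qquad\sum_\ell\beta'(\ell)\,|r_\beta(\ell)^2-r_{\beta'}(\ell)^2|\le6\mathcal E.$$

*Moreover, $r_{\beta\wedge\beta'}\to r_\beta$ as $\beta'\to\beta$.*

*Proof.* First let $\beta\le\beta'$, and put $\Delta=V_{\beta'}-V_\beta$. Then

$$0\le\Delta(\theta)\le(\beta'-\beta)(\mathcal L\setminus A_\theta(\beta)),$$

so $\int\Delta\le\mathcal E$. Almost everywhere $dV_\beta/d\theta=\Lambda(A_\theta(\beta))$, so $d\Delta/d\theta\ge0$. Integration by parts gives

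$$\|w_{\beta'}-w_\beta\|=\int\psi\,d\Delta\le2\int\Delta\le2\mathcal E.$$

Also $\beta(\mathcal L\setminus A_\theta(\beta))=V_\beta-\theta\,dV_\beta/d\theta$. Therefore

$$\sum\beta r_\beta^2-\sum\beta'r_{\beta'}^2=\int\psi\theta\,d\Delta-\int\psi\Delta\le4\mathcal E.$$

Adding $\sum(\beta'-\beta)r_\beta^2\le\mathcal E$ gives $\sum\beta'(r_\beta^2-r_{\beta'}^2)\le5\mathcal E$.

For general budgets, compare each with $\beta\wedge\beta'$. In the second bound, use also $\beta'\le\beta+(\beta'-\beta)_+$, which costs at most one more $\mathcal E$.

Finally, whenever $A_\theta(\beta\wedge\beta')\ne A_\theta(\beta)$, their $\Lambda$-values differ by at least a positive number depending only on $\mathcal L$. By the first bound, the measure of such $\theta$ tends to zero as $\beta'\to\beta$. ∎

From now on the budgets are

$$\beta(\ell)=12\sum_{j=0}^Js_j\,\mu_j\{\text{the search returns }\ell\}.$$

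**Lemma 3.5.** *If $f=u\in\mathcal C$ and every $\omega_i\equiv1$, then $\|w_\beta-u\|\le15s_J$ and $\sum\beta r_\beta^2\le30s_J$.*

*Proof.* Let $A=A_\theta(\beta)$ and $A^*=\{\ell\in\mathcal L:\ell\le u\}$. By (3.2), $A^*$ carries all of $\beta$. Comparing $A$ with $A\cap A^*$ shows that $g=u-w_A\ge0$. Comparing it with $A^*$ gives $\beta(\mathcal L\setminus A)\le2\int g$.

If $4s_j<g(x)$, the plane returned at $x$ at depth $j$ is not in $A$. The sum of these $s_j$ over $j\le J$ is at least $g(x)/4-s_J$. Hence

$$\beta(\mathcal L\setminus A)\ge12\int_{\Omega_J}(g/4-s_J)\ge3\int g-15s_J.$$

So $\int g\le15s_J$ and $\beta(\mathcal L\setminus A)\le30s_J$. Average over $\theta$. ∎

### 3.4. Bounding the influence over all scales

Give a transcript the weight $b=1$ if the search fails, and $b=r_\beta(\ell)^2$ if it returns $\ell$. Let $Q_{ji}$ be the density of answered round-$i$ queries under the measure $b\mu_j$. Then $Q_{ji}\le H_d'$, and $Q_{ji}=0$ where $\omega_i=0$.

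Consider vectors $a=(a_0,\dots,a_J)$ of nonnegative integrable functions, with norm $\|a\|_*=\sum_is_i\|a_i\|$. For an integer $K$ to be chosen, put

$$\omega_k=\Big(1-\sum_{i\le k-K}2^{(k-i)/2}a_i\Big)_+.\tag{3.9}$$

Running the searches with $f$ and these $\omega_k$ produces

$$w(f,a)=w_\beta,\qquad\Phi(f,a)_i=\sum_{j\ge i}4^{i-j}Q_{ji}.$$

Thus $\Phi_i$ records where failed searches and rejected planes have read $f$ at accuracy $s_i$. Rule (3.9) withdraws those points from use at much finer accuracies.

*A fixed point.* For two inputs $(f,a)$ and $(f',a')$, put

$$\mathcal Z=\|\Phi(f,a)-\Phi(f',a')\|_*+\|w(f,a)-w(f',a')\|,\qquad\Theta=\sum_js_j\int\sqrt b\;d|\mu_j-\mu_j'|.$$

A round has at most $n_d$ queries, and $\sum_d2^{-d}n_d<\infty$. So

$$\|\Phi(f,a)-\Phi(f',a')\|_*\le C\sum_js_j\|b\mu_j-b'\mu_j'\|_v.$$

Now

$$\|b\mu_j-b'\mu_j'\|_v\le\int b\,d|\mu_j-\mu_j'|+\int|b-b'|\,d\mu_j',$$

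and $\sum_js_j\int|b-b'|d\mu_j'\le\mathcal E/2$ by Lemma 3.4. Hence

$$\mathcal Z\le C(\Theta+\mathcal E).\tag{3.10}$$

Both $\Theta$ and $\mathcal E$ are at most $12\sum_js_j\|\mu_j-\mu_j'\|_v$. By (3.9),

$$\sum_ks_k\|\omega_k-\omega_k'\|\le4\cdot2^{-K/2}\|a-a'\|_*.$$

Lemma 3.3 therefore allows us to fix $K$, depending only on $p$, so that

$$\mathcal Z\le\tfrac12\|a-a'\|_*+C(J+1)\|f-f'\|.\tag{3.11}$$

The contraction $\Phi(f,\cdot)$ has a unique fixed point $a(f)$. Define

$$R_Jf=w(f,a(f)).$$

For every $a$ we have $\|a(f)-a\|_*\le2\|\Phi(f,a)-a\|_*$, and so, by (3.11),

$$\|R_Jf-w(f,a)\|\le\|\Phi(f,a)-a\|_*.\tag{3.12}$$

Take $f=u\in\mathcal C$ and $a=0$. Almost no search fails, so $\|\Phi(u,0)\|_*\le C\sum\beta r_\beta^2$. Lemma 3.5 and (3.12) prove the second half of (3.1).

Applying (3.12) to $f'$ with $a=a(f)$ gives

$$\|R_Jf'-R_Jf\|\le\mathcal Z,\qquad\text{where }\mathcal Z\text{ is computed with }a'=a=a(f).\tag{3.13}$$

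By (3.11), $R_J$ is Lipschitz with constant $C(J+1)$. It remains to bound its slope along segments independently of $J$.

*The direct effect of a perturbation.* Let $f_1$ take values in $[0,1]$, and put $g=f_1-f$ and $f'=f+\delta g$, with $\delta\downarrow0$. Keep $a'=a=a(f)$. Terms $o(\delta)$ may depend on $J$, $f$ and $g$.

Let $\widetilde\mu_j$ be the law of the search that reads $f'$ but uses the acceptance probabilities computed for $f$. Only finitely many answers are possible. Give each of them weight one, and leave the other steps of the search unchanged. This defines a finite reference measure on transcripts.

The densities of $\mu_j$ and $\widetilde\mu_j$ with respect to it are products of a bounded number of factors $\chi$, one for each answered query. The function $\chi$ has a Lipschitz derivative $\dot\chi$, which vanishes where $\chi$ does. Hence, up to a uniform $O(\delta^2)$ in these densities,

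$$d|\widetilde\mu_j-\mu_j|\le\delta\sum_{i}\ \sum_{y\text{ answered in round }i}\frac{|g(y)|}{\eta_ds_i}\,\frac{|\dot\chi|}{\chi}\,d\mu_j.$$

The same bound holds for the laws of any initial segment of the transcript.

Given its location and the past, an answered query has $E(\dot\chi/\chi)^2\le\pi^2$. Let $G\ge0$ be a function of an initial segment such that $G^2\le E(b\mid\text{segment})$. The Cauchy–Schwarz inequality at each location $y$ gives, for the laws of that segment,

$$\int G\,d|\widetilde\mu_j-\mu_j|\le\delta\sum_i\Gamma_{ji}+o(\delta),\qquad\Gamma_{ji}=\frac{\pi\sqrt{H_d'}}{\eta_ds_i}\int|g|\sqrt{Q_{ji}}.\tag{3.14}$$

The sum is over the rounds answered within the segment. In particular, (3.14) applies to the whole transcript with $G=\sqrt b$.

*The effect through the loads.* In round $k$, abbreviate $\zeta=\zeta_{j-k}$. Let $N$, $N'$ and $\widetilde N$ be the loads under $\mu_j$, $\mu_j'$ and $\widetilde\mu_j$. The searches defining $\mu_j'$ and $\widetilde\mu_j$ differ only in using $\zeta(N')$ or $\zeta(N)$. Couple them as in Lemma 3.3, and insert $\zeta(\widetilde N)$ between these two values. Their distances before successive rounds satisfy

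$$\Delta_{k+1}\le\tfrac54\Delta_k+2e_k,\qquad e_k=\int\widetilde N\,|\zeta(\widetilde N)-\zeta(N)|.$$

Put $t=t_{j-k}(N)$ and $\tilde t=t_{j-k}(\widetilde N)$. Since $\widetilde N|\tilde t-t|\le2|\widetilde N-N|$,

$$e_k\le4\int t\,|\widetilde N-N|+2\int|\tilde t-t|\,|\widetilde N-N|.$$

The last integral is $o(\delta)$ by dominated convergence, because $|\widetilde N-N|/\delta$ is bounded by a multiple of the load under the reference measure.

For the first integral, take the segment ending with the choice of the round-$k$ queries. Let $G$ be the largest value of $t$ at these queries, or zero if the round is not reached. Given the segment, the search for $f$ fails with probability at least $G^2$. So (3.14) applies and yields

$$e_k\le4n_{j-k}\,\delta\sum_{i<k}\Gamma_{ji}+o(\delta).$$

Iterating the recursion, we obtain

$$\|\mu_j'-\widetilde\mu_j\|_v\le C\delta\sum_i(5/4)^dn_d\,\Gamma_{ji}+o(\delta).$$

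Together with (3.14), this shows that

$$\Theta\le\delta\int|g|\,I+o(\delta),\qquad I=\sum_{i=0}^J\sum_{d=0}^{J-i}(5/8)^d\,2^{o(d)}\sqrt{Q_{i+d,i}}.\tag{3.15}$$

*The function $I$ is bounded.* At the fixed point, $Q_{i+d,i}\le\min(H_d',4^da_i)$. Therefore

$$\sqrt{Q_{i+d,i}}\le2^{o(d)}\min\{1,(4^da_i)^{1/8}\}.$$

Since $(5/8)4^{1/8}<1$,

$$I(y)\le C\sum_{i:\ \omega_i(y)>0}\min\{1,a_i(y)^{1/8}\}.$$

Let $k$ be the largest index with $\omega_k(y)>0$. By (3.9), $a_i(y)\le2^{-(k-i)/2}$ for all $i\le k-K$. Thus

$$I(y)\le C\Big(K+\sum_{l\ge K}2^{-l/16}\Big)\le C.$$

We have $\sum|\beta-\beta'|r_\beta\le12\Theta$. Also $\sum|\beta-\beta'|=O(\delta)$ by Lemma 3.3, and $r_{\beta\wedge\beta'}\to r_\beta$ by Lemma 3.4. So $\mathcal E\le12\Theta+o(\delta)$. Combining (3.10), (3.13) and (3.15),

$$\|R_J(f+\delta g)-R_Jf\|\le C\delta\|g\|+o(\delta).$$

This holds at every $f$, and $R_J$ is Lipschitz. Integration along segments proves the first half of (3.1).

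### 3.5. Passage to the limit

The set $\mathcal C$ is compact in $L^1$. By (3.1) and a diagonal argument, a subsequence of $R_J$ converges at every $f$. Its limit $R$ is the required retraction.

For the cone, put $R^{(M)}f=2M\,R(1/2+f/(2M))-M$. These maps have the same Lipschitz constant and fix the convex functions bounded by $M$. In particular, $\|R^{(M)}f\|\le C\|f\|$. An $L^1$-bounded family of convex functions is relatively compact for locally uniform convergence. So, along a subsequence $M\to\infty$, the maps converge in $L^1_{\rm loc}$ at every $f$. Fatou's lemma preserves the Lipschitz bound. The limit fixes all bounded convex functions, and these are dense among the integrable ones. This completes the proof of Theorem 2.0.3. ∎

## 4. Illustration

### 4.1. Example 1

Let $(X,Y)$ be uniform on $\{0\le y\le x\le1\}$, as in the first example of Daouia and Ruiz-Gazen (2006). Their formulas give the order-$\alpha$ frontier $x(1-\sqrt{1-\alpha})$, whose $L^1$ bias is $\sqrt{1-\alpha}/2$. An outlier with input below $1/2$ and output above $1$ has influence $\alpha/(2x\sqrt{1-\alpha})$ at every $x\ge1/2$.

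The product of the bias and the integrated sensitivity is therefore at least $(\alpha\log2)/4$, and no choice of order makes the bias vanish with bounded sensitivity. Here H1 and H2 hold with $c=1$. The functional $T$ has no bias and has bounded sensitivity, and its risk is $O(n^{-2/3})$ even with $n^{1/3}$ arbitrary outliers.

### 4.2. Example 2

Let $X$ be uniform on $(0,1)^p$ and $Y=\varphi(X)e^{-U}$, where $U$ is independent of $X$ and exponential with rate $\lambda\ge1$. For $0\le y<\varphi(x)$,

$$P(Y>y\mid X=x)=1-\{y/\varphi(x)\}^\lambda\ge\varphi(x)-y.$$

So H2 holds with $c=1$ for every $\varphi\in\mathcal S$. One functional thus covers Cobb–Douglas frontiers with constant or decreasing returns, Leontief frontiers and linear frontiers. It keeps the rate $n^{-2/(p+2)}$ with up to $n^{p/(p+2)}$ outliers.

## 5. Concluding remarks

Under H1 and H2, robust estimation of a concave frontier does not require a partial frontier. Concavity, Fisher consistency, qualitative robustness, bounded integrated sensitivity and the minimax rate hold together, for any number of inputs. Theorem 2.0.2 shows that the lower bound $c$ is needed, and that $L^1$ cannot be replaced by a stronger $L^q$ norm.

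The result leaves several things open. Our constants grow very quickly with $p$, and the retraction is obtained as a limit, so we offer no usable algorithm. We have not treated several outputs, or distributions whose mass near the frontier is too thin for H2. Finding a computable retraction, and the best constant in Theorem 2.0.3, are the natural next problems.
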